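# Stability Thresholds for the Information-Weighted Consensus Filter with Unsynchronized or Incomplete Information Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, the information-weighted consensus filter (ICF) with partial information exchange is analyzed for linear Gaussian systems when the nodes select different rows or the selection cycle is cut short. Each row of the information matrix is then averaged with its own weights, and the fused matrix is generally nonsymmetric. The disagreement between the rows is measured by a number $\mu\ge1$. Suppose that every normalized sensor information matrix lies between $I$ and $\kappa I$, and that the inverse process noise covariance is at most $qI$. The filter is proven to be stable for every system matrix if $(\kappa-1)(\mu-1)/2+q(\mu^2-1)/4<1$. For $1<\mu<\sqrt2$, this bound is optimal over schedules with link-dependent selections and step-dependent gains. For every schedule with $\mu>1$ and positive self-weights, the critical value of $\kappa$ tends to $(\mu+1)/(\mu-1)$ as $q\to0$. Above this value, the error diverges exponentially on an open set of stable, fully measured plants. A second stability criterion covers collectively observable plants, and the cyclic schedules that are stable for all such plants with an invertible system matrix are classified.

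## I. Introduction

Consensus-based filters let a sensor network estimate a state without a fusion center. Two requirements compete in their design: the messages should be short, and the error should remain bounded with finitely many exchanges per measurement.

Regarding the error, the ICF [2] and related filters [3], [4] average the information matrices and vectors of neighboring nodes. Stability under collective observability was established in [3], [4]. The associated coupled Riccati equations were solved in [5], and time-varying networks without connectivity assumptions were treated in [6]. In all these results, the matrix of a neighbor is multiplied by a scalar weight, as in covariance intersection [8]. The fused matrix is therefore symmetric and positive definite, and the proofs depend on this fact.

Regarding the message length, partial diffusion [7] transmits selected entries of the state estimate. Jeon and He [1] applied entry selection to the ICF, so that a few rows of the information pair are transmitted at each consensus step. Their convergence theorem assumes that all nodes select the same rows, whereas their stability theorem does not list this assumption. Their algorithm runs complete selection cycles, whereas their simulations also include incomplete ones. This raises the question of what the filter does when the nodes are out of step or the last cycle is unfinished. Different rows then receive different weights, and the theory of [3]–[6] does not apply.

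In this note, stability criteria are derived for the resulting nonsymmetric recursion, together with matching divergence results. Two mechanisms of divergence are identified. One is driven by anisotropic sensors and persists with infinitely many consensus steps. The other occurs even with identical isotropic sensors and is analogous to Turing's diffusion-driven instability [11]. It follows that the stability theorem of [1] is valid for cyclic schedules only if synchronization is included among its hypotheses.

Sections II and III describe the model and the filter. Stability is proven in Section IV and divergence in Section V. Section VI treats cyclic schedules and compares their limit with the centralized Kalman filter (CKF). Section VII gives two exactly solvable examples, and Section VIII concludes.

## II. Problem Formulation

Consider a connected undirected graph with $N\ge2$ nodes. The neighbors of node $i$, excluding $i$, form the set $\mathcal N^i$. The plant is
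$$x_{t+1}=Ax_t+w_t,\qquad y_t^j=C^jx_t+\xi_t^j,\tag{1}$$
where $x_t\in\mathbb R^n$, $n\ge2$, and $x_0$ is known. The noises are independent, white, zero-mean and Gaussian, with covariances $Q>0$ and $R^j>0$. Define
$$W=Q^{-1},\qquad H^j=N(C^j)^T(R^j)^{-1}C^j .$$

The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, and $\operatorname{Sym}M=(M+M^T)/2$. For symmetric $M\ge0$, let $\|g\|_M^2=g^TMg$.

## III. ICF with Partial Information Exchange

### A. Algorithm

A *schedule* consists of diagonal $0$–$1$ entry selection matrices $T_l^{ij}$ and gains $\epsilon_l>0$, for $l=0,\dots,L-1$, such that $\epsilon_l\sum_{j\in\mathcal N^i}T_l^{ij}\le I$. The consensus step is
$$\alpha^i(l+1)=\alpha^i(l)+\epsilon_l\sum_{j\in\mathcal N^i}T_l^{ij}\big[\alpha^j(l)-\alpha^i(l)\big].\tag{2}$$
In [1], the gain is constant and $T_l^{ij}$ depends only on the sender $j$ and the step. Dependence on the link also covers lost packets. The filter is given in Table I, with $\hat x_0^i=x_0$ and $Y_1^i=W$.

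**Table I. The filter of [1] at node $i$ and time $t\ge1$**

| Stage | Operation |
|---|---|
| Prediction | $\bar x_t^i=A\hat x_{t-1}^i$, and $Y_t^i=\big(A(\Omega_{t-1}^i)^{-1}A^T+Q\big)^{-1}$ for $t\ge2$ |
| Local terms | $B^i(0)=(Y_t^i+H^i)/N$, $\quad b^i(0)=Y_t^i\bar x_t^i/N+(C^i)^T(R^i)^{-1}y_t^i$ |
| Consensus | Apply (2) to $\alpha=B$ and $\alpha=b$ |
| Correction | $\Omega_t^i=NB^i(L)$, $\quad\hat x_t^i=B^i(L)^{-1}b^i(L)$ |

Let $e_t^i=\hat x_t^i-x_t$. The filter is *stable* if all the inverses exist and $\sum_i\mathbb E|e_t^i|^2$ is bounded in $t$. It *diverges* if the inverses exist and this sum grows at least exponentially.

### B. Row Weights

Equation (2) acts on each row separately. After $L$ steps, row $r$ has been mixed by an $N\times N$ row-stochastic matrix $\Pi_r$. Put
$$D^{ij}=\operatorname{diag}\big(\Pi_1(i,j),\dots,\Pi_n(i,j)\big),\qquad G^i=\sum_jD^{ij}H^j .$$
Then $\sum_jD^{ij}=I$, and Table I gives
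$$\Omega_t^i=\sum_jD^{ij}Y_t^j+G^i,\tag{3}$$
$$z_t^i:=\Omega_t^ie_t^i=\sum_jD^{ij}\big[Y_t^j(Ae_{t-1}^j-w_{t-1})+\nu_t^j\big].\tag{4}$$
Here $\nu_t^j=N(C^j)^T(R^j)^{-1}\xi_t^j$ has covariance $NH^j$. The analysis uses only (3) and (4), so it applies to any row-stochastic matrices $\Pi_r$.

The *mismatch* of the schedule and the associated critical ratio are
$$\mu=\max_i\max_{|g|=1}\sum_j|D^{ij}g|,\qquad \kappa_*=\frac{\mu+1}{\mu-1}.$$
The number $2\log\mu$ is the largest order-two Rényi capacity, in Sibson's form [9], of the channels $r\mapsto\Pi_r(i,\cdot)$.

**Lemma III.1** (Bounds on the Mismatch). *For all rows $r,s$,*
$$\tfrac14\|\Pi_r-\Pi_s\|_\infty^2\le\mu^2-1\le\max_{i,k}\,N\sum_j\big(\Pi_k(i,j)-1/N\big)^2,$$
*where $\|\cdot\|_\infty$ is the maximum absolute row sum. Moreover, $\mu=1$ if and only if all $\Pi_r$ coincide.*

*Proof.* Let $g$ have entries $1/\sqrt2$ at positions $r\ne s$ and zeros elsewhere. Let $m_j$ and $d_j$ be half the sum and half the absolute difference of $\Pi_r(i,j)$ and $\Pi_s(i,j)$. Then
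$$\sum_j|D^{ij}g|=\sum_j(m_j^2+d_j^2)^{1/2}\ge\Big(1+\big(\textstyle\sum_jd_j\big)^2\Big)^{1/2},$$
which gives the lower bound. The upper bound follows from $(\sum_j|D^{ij}g|)^2\le N\sum_kg_k^2\sum_j\Pi_k(i,j)^2$. If $\mu=1$, the lower bound makes all $\Pi_r$ equal. If they are equal, every $D^{ij}$ is scalar and $\mu=1$. ∎

## IV. Stability Analysis

The first criterion concerns the following class of plants.

**Assumption IV.1** (The Class $\mathcal P(\kappa,q)$).

A1. $I\le H^j\le\kappa I$ for every $j$.

A2. $W\le qI$.

No restriction is placed on $A$. Multiplying $Q$ and all $R^j$ by a common factor does not change the filter gains. Hence every plant whose matrices $C^j$ have full column rank belongs to such a class after normalization.

Since $\Omega_t^i$ may be nonsymmetric, Riccati monotonicity is unavailable. Instead, its quadratic form and the error variance are expanded along the same auxiliary vectors.

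**Lemma IV.1** (One-Step Expansion). *Suppose that $t=1$, or that $\operatorname{Sym}\Omega_{t-1}^j>0$ for all $j$. Then all $Y_t^j$ exist. Fix a node $i$, a vector $g$, and a probability vector $p$ with $p_j>0$ whenever $D^{ij}g\ne0$. For $p_j>0$, put $a_j=D^{ij}g/p_j$. There are deterministic vectors $g_j$ such that*
$$g^T\Omega_t^ig=\sum_jp_j\Big[g_j^T\Omega_{t-1}^jg_j+(a_j-Ag_j)^TW(g-Ag_j)+a_j^TH^jg\Big],\tag{5}$$
$$\mathbb E(g^Tz_t^i)^2\le\sum_jp_j\Big[\mathbb E(g_j^Tz_{t-1}^j)^2+\|a_j-Ag_j\|_W^2+Np_j\|a_j\|_{H^j}^2\Big].\tag{6}$$
*The sums run over $p_j>0$, and $z_t^i$ denotes the right side of (4). For $t=1$, $g_j=0$ and the terms with index $t-1$ are zero.*

*Proof.* If a matrix has a positive definite symmetric part, it is invertible and its inverse has the same property. Thus $A(\Omega_{t-1}^j)^{-1}A^T+Q$ is invertible. Set
$$u_j=(Y_t^j)^Ta_j,\qquad g_j=(\Omega_{t-1}^j)^{-T}A^Tu_j,$$
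with $g_j=0$ for $t=1$. The prediction equation gives $a_j=Ag_j+Qu_j$, so $u_j=W(a_j-Ag_j)$. For $t\ge2$, also $u_j^TA=g_j^T\Omega_{t-1}^j$. Therefore
$$g^TD^{ij}Y_t^jg=p_ju_j^Tg=p_j\big[g_j^T\Omega_{t-1}^jg_j+u_j^T(g-Ag_j)\big],$$
which proves (5). From (4),
$$g^Tz_t^i=\sum_jp_j\big(g_j^Tz_{t-1}^j-u_j^Tw_{t-1}\big)+\sum_jp_ja_j^T\nu_t^j .$$
The two sums are independent. Jensen's inequality for the first, as in covariance intersection [8], and the independence of the noises give (6). ∎

**Theorem IV.2** (Stability for Every System Matrix). *Suppose that*
$$\sigma:=1-\frac{(\kappa-1)(\mu-1)}2-\frac{q(\mu^2-1)}4>0.\tag{7}$$
*Then the filter is stable for every plant in $\mathcal P(\kappa,q)$. For all $i$ and $t$,*
$$\operatorname{Sym}\Omega_t^i\ge\sigma I,\qquad \mathbb E\,e_t^i(e_t^i)^T\le2N\kappa\sigma^{-2}I .$$

*Proof.* Put $\gamma=1-(\kappa-1)(\mu-1)/2$ and $\beta=q(\mu^2-1)/4$, so that $\sigma=\gamma-\beta$. Since $\|H^j-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$, every unit vector $g$ satisfies
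$$g^TG^ig\ge\frac{\kappa+1}2-\frac{\kappa-1}2\sum_j|D^{ij}g|\ge\gamma .\tag{8}$$

With $\Gamma=2N\kappa/\sigma$, it is shown by induction on $t$ that, for all $i$ and $g$,
$$g^T\Omega_t^ig\ge\sigma|g|^2,\qquad\mathbb E(g^Tz_t^i)^2\le\Gamma\,g^T\Omega_t^ig.\tag{9}$$
Take $|g|=1$ and $m=\sum_j|D^{ij}g|$, and apply Lemma IV.1 with $p_j=|D^{ij}g|/m$. Then $|a_j|=m$ and $\sum_jp_ja_j=g$. Hence
$$\sum_jp_j\|a_j-g\|_W^2\le q(m^2-1)\le4\beta .$$
Let $U=\sum_jp_j\|a_j-Ag_j\|_W^2$. Equations (5) and (8) and the Cauchy–Schwarz inequality yield
$$g^T\Omega_t^ig\ge\sum_jp_jg_j^T\Omega_{t-1}^jg_j+\Delta,\qquad\Delta=\gamma+U-2\sqrt{\beta U}.$$
Since $\Delta\ge\gamma-\beta=\sigma$, the first part of (9) follows. Since $\gamma\le1$,
$$\Delta\ge\big(1-\sqrt{\beta/\gamma}\big)(\gamma+U)\ge\frac{\sigma}{2\gamma}(\gamma+U)\ge\frac\sigma2(1+U).$$
The last two terms of (6) sum to at most
$$U+N\kappa\sum_j|D^{ij}g|^2\le U+N\kappa\le\Gamma\Delta,$$
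which proves the second part of (9).

Finally, for any $f$, set $g=(\Omega_t^i)^{-T}f$. Then $f^Te_t^i=g^Tz_t^i$ and $\sigma|g|^2\le g^T\Omega_t^ig=f^Tg$. Thus $f^Tg\le|f|^2/\sigma$, and (9) gives the covariance bound. ∎

The induction involves one time step only. The plant and the schedule may therefore vary with time, independently of the noises, provided that $\kappa$, $q$ and $\mu$ are uniform bounds.

The next criterion allows nodes that measure only part of the state, or nothing. Let $P=(p_{ij})$ be row stochastic, and consider symmetric matrices $\bar\Omega^i>0$ satisfying
$$\bar\Omega^i=\sum_jp_{ij}(\bar Y^j+H^j),\qquad\bar Y^j=\big(A(\bar\Omega^j)^{-1}A^T+Q\big)^{-1}.\tag{10}$$
These are the steady-state matrices of the ordinary ICF with weights $P$. By [5, Lemma 3], applied with $R^j/N$ in place of $R^j$, they exist whenever $A$ is invertible, the plant is collectively observable, and $P$ is primitive.

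**Theorem IV.3** (Stability under Collective Observability). *Let (10) hold, with $D^{ij}=0$ whenever $p_{ij}=0$. Suppose that, for every $i$,*
$$\sum_{j:\,p_{ij}>0}\frac{(D^{ij}-p_{ij}I)(W+H^j)(D^{ij}-p_{ij}I)}{p_{ij}}\le\frac14\sum_jp_{ij}\bar Y^jQ\bar Y^j.\tag{11}$$
*Then the filter is stable, and $\mathbb E\,e_t^i(e_t^i)^T\le2N(\bar\Omega^i)^{-1}$.*

*Proof.* The induction claim is
$$\mathbb E(g^Tz_t^i)^2\le2N\,g^T\big(\Omega_t^i-\tfrac14\bar\Omega^i\big)g\quad\text{for all }i,g.\tag{12}$$
It implies $\operatorname{Sym}\Omega_t^i>0$. Apply Lemma IV.1 with $p_j=p_{ij}$, and put
$$E=\sum_jp_j\big(\|a_j-Ag_j\|_W^2+\|a_j\|_{H^j}^2\big),\qquad F=\sum_jp_j\|a_j-g\|_{W+H^j}^2 .$$
Let $E_0$ be obtained from $E$ by replacing each $a_j$ with $g$. By polarization, the last two terms of (5) sum to $(E+E_0-F)/2$. Also, $F$ is the quadratic form of the left side of (11).

Completing the square gives
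$$\min_h\Big(\tfrac12\|h\|_{\bar\Omega^j}^2+\|g-Ah\|_W^2\Big)=g^T\big(2(\bar Y^j)^{-1}-Q\big)^{-1}g\ge g^T\big(\tfrac12\bar Y^j+\tfrac14\bar Y^jQ\bar Y^j\big)g,$$
where $(X-Q)^{-1}\ge X^{-1}+X^{-1}QX^{-1}$ for $X>Q$ was used. Take $h=g_j$ and average over $j$. By (10) and (11),
$$E_0-F\ge\tfrac12\|g\|_{\bar\Omega^i}^2-\tfrac12\sum_jp_j\|g_j\|_{\bar\Omega^j}^2 .$$
Substitution into (5) gives
$$g^T\big(\Omega_t^i-\tfrac14\bar\Omega^i\big)g\ge\sum_jp_jg_j^T\big(\Omega_{t-1}^j-\tfrac14\bar\Omega^j\big)g_j+\tfrac12E .$$
The last two terms of (6) sum to at most $NE$, so (12) follows. With $g=(\Omega_t^i)^{-T}f$, it yields
$$\mathbb E(f^Te_t^i)^2\le2N\big(f^Tg-\tfrac14\|g\|_{\bar\Omega^i}^2\big)\le2Nf^T(\bar\Omega^i)^{-1}f.\qquad∎$$

## V. Divergence Analysis

### A. Anisotropic Sensors

For $\mu>1$, condition (7) reads $\kappa<\kappa_*-q(\mu+1)/2$. It is now shown that $\kappa_*$ cannot be exceeded. The first step is to make $G^i$ singular in a nonsymmetric way. A related condition-number threshold, for the symmetric part of a single product of positive definite matrices, is due to Strang [10].

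**Lemma V.1** (Singular Fused Sensor Matrix). *Let $\mu>1$ be attained at node $i$, and let $\kappa>\kappa_*$. Let $\mathcal I$ be the set of nodes $k$ with $D^{kj}=D^{ij}$ for all $j$. There are symmetric matrices $I<H^j<\kappa I$ such that:*

1. *$G^i$ has rank $n-1$;*
2. *its left and right null vectors are not parallel;*
3. *$G^k$ is invertible for every $k\notin\mathcal I$.*

*Proof.* Let the unit vector $g$ attain $\mu$. Let $d_j=D^{ij}g/|D^{ij}g|$, or $d_j=0$ if $D^{ij}g=0$. The vector $d=\sum_jD^{ij}d_j$ satisfies $f^Td\le\mu|f|$ for all $f$, with equality at $f=g$. Hence $d=\mu g$.

Choose a symmetric $K_j$ with $\|K_j\|\le1$ and $K_jg=d_j$, namely a reflection or zero. Put
$$H^j=\tfrac{\kappa+1}2\,(I-K_j/\mu).$$
Then $G^ig=0$, and $\kappa>\kappa_*$ gives $I<H^j<\kappa I$.

Take a unit vector $v$ near $g$ with no zero entry. Add to every $H^j$ the same small symmetric matrix that maps $v$ to $-G^iv$. This shows that the linear space $\mathcal V$ of symmetric tuples $(H^j)$ with $G^iv=0$ meets the open set $\{I<H^j<\kappa I\}$.

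It remains to check that none of the polynomial maps $\operatorname{adj}G^i$, $(G^i)^Tv$ and $\det G^k$, for $k\notin\mathcal I$, vanishes identically on $\mathcal V$. Their zero sets are then nowhere dense in $\mathcal V$, and the lemma follows. Put $V=I-vv^T$.

1. If $H^j=V$ for all $j$, then $G^i=V$ has rank $n-1$.
2. Since $\mu>1$, some $D^{ij}$ is not scalar, so $v$ is not one of its eigenvectors. Take $H^j=V$ for this $j$ and zero for the others. Then $(G^i)^Tv=VD^{ij}v\ne0$.
3. For some $r$, the probability vectors $\Pi_r(i,\cdot)$ and $\Pi_r(k,\cdot)$ differ, so they are linearly independent. Choose scalars $h_j$ with $\sum_j\Pi_r(i,j)h_j=0$ and $\sum_j\Pi_r(k,j)h_j=1$. Let $E_r$ be the projection onto coordinate $r$, and take $H^j=V+h_jE_r$. Then $G^i=V$, and $G^k=V+E_r>0$ because $v_r\ne0$. ∎

**Theorem V.2** (Divergence above the Critical Ratio). *Suppose that $\mu>1$ and that every $\Pi_r$ has a positive diagonal. Let $\kappa>\kappa_*$, $q>0$ and $\Lambda>1$. There is a nonempty open set of parameters $(A,Q,R^1,\dots,R^N)$, with $C^j=I$ and $\|A\|<1$, that lies in $\mathcal P(\kappa,q)$ and on which the filter diverges. All $\Omega_t^k$ and their inverses remain bounded, but $\Lambda^{-t}|e_t^i|\to\infty$ almost surely at some node $i$.*

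*Proof.* **Choice of the plant.** Take $i$, $\mathcal I$, $H^j$ and $G^k$ from Lemma V.1. Let $u,v$ be unit vectors with $u^TG^i=0$ and $G^iv=0$. They are not parallel, so there is $\tilde v$ with $\tilde v^Tu=0$ and $\tilde v^Tv=1$. The matrix $S=\sum_{k\in\mathcal I}D^{ik}\ge D^{ii}$ is positive definite. Set
$$A=\tau u\tilde v^T,\qquad h=\frac{\tau\,u^TSu}{2\Lambda},$$
with $\tau>0$ so small that $\|A\|<1$. Choose a multiple $Z$ of $uv^T+vu^T$ such that $u^T(I+Z)v=h$. For small $\eta>0$, take $W=\eta I$ and the sensor matrices $H^j+\eta Z$. This plant lies in the interior of $\mathcal P(\kappa,q)$.

**Information matrices.** Put $X_t^k=\eta(\Omega_t^k)^{-1}$ and $X_0=0$. Equation (3) becomes $X_t=\mathcal F_\eta(X_{t-1})$, where
$$\mathcal F_\eta^k(X)=\eta\,(G^k+\eta M^k)^{-1},\qquad M^k=Z+\sum_jD^{kj}(I+AX^jA^T)^{-1}.$$
Here $\operatorname{adj}G^i=c_0vu^T$ with $c_0\ne0$. Thus $\eta^{-1}\det(G^i+\eta M)$ is a polynomial in $(\eta,M)$ whose value at $\eta=0$ is $c_0u^TMv$. Wherever the $M^k$ are defined and $u^TM^iv\ne0$, the map therefore extends smoothly to $\eta=0$, with
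$$\mathcal F_0^k(X)=\frac{vu^T}{u^TM^iv}\quad(k\in\mathcal I),\qquad\mathcal F_0^k(X)=0\quad(k\notin\mathcal I).$$

Let $X_*$ equal $vu^T/h$ on $\mathcal I$ and zero elsewhere. Since $Au=0$, every value $X$ of $\mathcal F_0$ satisfies $AX^jA^T=0$. Hence $\mathcal F_0(0)=\mathcal F_0(X_*)=X_*$, and $\mathcal F_0\circ\mathcal F_0$ is constant near $X_*$. The derivative of $\mathcal F_0$ at $X_*$ is consequently nilpotent, so its operator norm is below $1/2$ for a suitable norm.

In that norm, $\mathcal F_0$ maps every sufficiently small closed ball $\mathcal B$ about $X_*$ into its interior. Given such a ball, $\mathcal F_\eta$ maps $\mathcal B\cup\{0\}$ into the interior of $\mathcal B$ for all small $\eta>0$. Thus $X_t\in\mathcal B$ for $t\ge1$, and all the information matrices and their inverses exist and are bounded.

**Errors.** By (4), the stacked error obeys $e_t=\Phi_te_{t-1}+\text{noise}$, with blocks
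$$\Phi_t^{kj}=X_t^kD^{kj}(I+AX_{t-1}^jA^T)^{-1}A .$$
Let $\bar v$ have block $v$ on $\mathcal I$ and zero blocks elsewhere. Define $\ell$ by $\ell^Te=h^{-1}u^T\sum_jD^{ij}Ae^j$. Then $\ell^T\bar v=2\Lambda$, and $\sup_t\|\Phi_t-\bar v\ell^T\|$ tends to zero as $\mathcal B$ shrinks.

Put $r_0=\min\{1/2,\Lambda/(2|\ell|)\}$. If $\mathcal B$ is small enough, then for all $t$ and all $|d|\le r_0$,
$$\Phi_t(\bar v+d)=a(\bar v+d'),\qquad a=2\Lambda+\ell^Td\ge\tfrac32\Lambda,\quad|d'|\le r_0.\tag{13}$$

The nondegenerate Gaussian scalar $\omega=u^TWw_0/(u^TWu)$ is independent of $w_0-\omega u$ and of all other noises. Its coefficient in $e_1^k$ is $-(\Omega_1^k)^{-1}Wu=-X_1^ku$. For small $\mathcal B$, the stacked coefficient is $-h^{-1}(\bar v+d)$ with $|d|<r_0$. By (13), the standard deviation of the Gaussian variable $v^Te_t^i$ is at least a positive constant times $(3\Lambda/2)^t$. The filter thus diverges, and
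$$\Pr\big(|e_t^i|\le t\Lambda^t\big)=O\big(t(2/3)^t\big).$$
The Borel–Cantelli lemma gives the almost sure statement.

**Openness.** Fix $\mathcal B$ and $\eta$. The argument needs only three properties: $\mathcal B\cup\{0\}$ is mapped into the interior of $\mathcal B$, the transition matrices are close to $\bar v\ell^T$, and the coefficient of $\omega$ in $e_1$ is close to $-\bar v/h$. By compactness of $\mathcal B$, they persist under small perturbations of the plant. ∎

### B. Diffusion-Driven Divergence

The term containing $q$ in (7) reflects a second mechanism. As in [11], locally stable dynamics are destabilized because two components diffuse at different rates.

**Theorem V.3** (Identical Sensors and Optimality of (7)).

*(a) Consider any schedule with $q\,\rho(\Pi_r-\Pi_s)^2>16$ for some $r,s$. Then the filter diverges for a plant in $\mathcal P(1,q)$, although every $\Omega_t^i$ equals the information matrix of the CKF.*

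*(b) For every $\mu\in(1,\sqrt2)$, there is a schedule with $N=4$, $n=2$ and mismatch $\mu$ that has the following property. Whenever $\kappa\ge1$ and $q>0$ give $\sigma<0$, the filter diverges for a plant in $\mathcal P(\kappa,q)$.*

*Proof.* Let $f_\pm$ have entries $1/\sqrt2$ at position $r$, $\pm1/\sqrt2$ at position $s$, and zeros elsewhere. Suppose that all $H^j>0$ and that all $G^i$ equal one symmetric matrix $G>0$ with $Gf_+=\gamma f_+$. For $0<\delta<q$, take
$$W=\delta I+(q-\delta)f_-f_-^T,\qquad A=\sqrt{(\gamma+\delta)/q}\;f_-f_+^T.\tag{14}$$
By induction, $\Omega_t^i$ is symmetric, positive definite and independent of $i$, with $\Omega_t^if_+=(\gamma+\delta)f_+$. Indeed, these properties give $A(\Omega_t^i)^{-1}A^T=f_-f_-^T/q$, and hence $Y_{t+1}^i=\delta I+(q/2-\delta)f_-f_-^T$.

Put $\zeta_t^i=f_+^Te_t^i$. Since $f_+^TD^{ij}f_-=\frac12(\Pi_r-\Pi_s)(i,j)$, equation (4) gives
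$$\zeta_t=\frac14\sqrt{\frac q{\gamma+\delta}}\;(\Pi_r-\Pi_s)\,\zeta_{t-1}+\text{noise},\tag{15}$$
where the noise is independent of the past.

Let $\ell$ be a possibly complex left eigenvector of $\Pi_r-\Pi_s$ for a nonzero eigenvalue. The coefficient of $\nu_t^j$ in $\ell^T\zeta_t$ has entries proportional to $(\ell^T\Pi_r)_j$ and $(\ell^T\Pi_s)_j$. These cannot vanish for all $j$, so the noise excites this mode. The filter therefore diverges if
$$q\,\rho(\Pi_r-\Pi_s)^2>16(\gamma+\delta).\tag{16}$$

(a) Take $H^j=I$, so that $G=I$ and $\gamma=1$, and let $\delta$ be small. Equation (3) is then the CKF recursion.

(b) Put $\chi=\sqrt{\mu^2-1}$ and $D_\pm=\frac12\operatorname{diag}(1\pm\chi,1\mp\chi)$. On the ring $1,2,3,4$, nodes $1$ and $3$ first receive from nodes $4$ and $2$, respectively. They receive row 1 with gain $(1-\chi)/2$ and then row 2 with gain $(1+\chi)/2$. Nodes $2$ and $4$ then copy both rows from nodes $1$ and $3$, respectively, with gain one. The nonzero weights are
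$$D^{i1}=D_+,\ \ D^{i4}=D_-\quad(i=1,2),\qquad D^{i3}=D_+,\ \ D^{i2}=D_-\quad(i=3,4).$$
For unit $g$, the Cauchy–Schwarz inequality gives $|D_+g|+|D_-g|\le\sqrt{1+\chi^2}$, with equality at $f_+$. The mismatch is therefore $\mu$. Also, $(1,1,-1,-1)^T$ is an eigenvector of $\Pi_1-\Pi_2$ with eigenvalue $2\chi$.

Let $\gamma$ and $\beta=q\chi^2/4$ be as in the proof of Theorem IV.2, so that $\sigma<0$ means $\gamma<\beta$. Decreasing $\kappa$ shrinks the class, so it may be assumed that $0<\gamma<\beta$. In the basis $(f_+,f_-)$, write $D_\pm$ and define $H_\pm$ by
$$D_\pm=\frac12\begin{bmatrix}1&\pm\chi\\ \pm\chi&1\end{bmatrix},\qquad H_\pm=\frac{\kappa+1}2I-\frac{\kappa-1}{2\mu}\begin{bmatrix}1&\pm\chi\\ \pm\chi&-1\end{bmatrix}.$$
The eigenvalues of $H_\pm$ are $1$ and $\kappa$. Assign $H_+$ to nodes $1,3$ and $H_-$ to nodes $2,4$. In the same basis, every node has
$$G=D_+H_++D_-H_-=\operatorname{diag}\Big(\gamma,\ \tfrac{\kappa+1}2+\tfrac{(\kappa-1)(1-\chi^2)}{2\mu}\Big)>0 .$$
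Condition (16) holds for every $0<\delta<\beta-\gamma$. ∎

## VI. Cyclic Schedules and Relation to the Centralized Algorithm

The schedules of [1] are now considered with an arbitrary phase at each node.

**Assumption VI.1** (Cyclic Schedules).

A1. The rows are partitioned into nonempty sets $J_0,\dots,J_{\theta-1}$, with $\theta\ge2$. Node $j$ has a phase $\phi_j\in\mathbb Z_\theta$ and, at step $l$, broadcasts the rows in $J_{(l+\phi_j)\bmod\theta}$.

A2. The gain is a constant $\epsilon$ with $0<\epsilon<1/\max_i|\mathcal N^i|$.

A3. The matrix $\Pi=I-\epsilon\mathcal L$, where $\mathcal L$ is the graph Laplacian, differs from $\mathbf 1\mathbf 1^T/N$.

A3 excludes only the complete graph with $\epsilon=1/N$. Let $\lambda\in(0,1)$ be the largest modulus of an eigenvalue of $\Pi$ other than $1$.

**Lemma VI.1** (Mismatch of Cyclic Schedules). *Let Assumption VI.1 hold. For $L\ge1$, $\mu=1$ if and only if all phases are equal and $\theta$ divides $L$. As $L\to\infty$, each $\Pi_r$ tends to a matrix $\mathbf 1\pi_r^T$ with $\pi_r>0$. If the phases are not all equal, the limiting weights have $\mu>1$.*

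*Proof.* For $s\in\mathbb Z_\theta$, let $K_s$ be the one-step mixing matrix when exactly the nodes of phase $s$ transmit. Each $K_s$ has a positive diagonal, and every directed edge has a positive entry in some $K_s$. The rows in $J_s$ are mixed by
$$P_s=K_{s-L+1}\cdots K_{s-1}K_s .$$

Suppose that the phases are not all equal, and let $\mathcal S$ be the nonempty set of nodes of some phase $s$. Then $K_s\mathbf 1_{\mathcal S}\ge\mathbf 1_{\mathcal S}$ entrywise, with strict inequality at a neighbor of $\mathcal S$ outside $\mathcal S$. Hence
$$\pi^TK_s\ne\pi^T\quad\text{for every positive probability vector }\pi.\tag{17}$$

If $\mu=1$, all $P_s$ equal one matrix $P$. It dominates a positive multiple of each $K_s$ entrywise, so it is primitive. The identity $P_{s-1}K_s=K_{s-L}P_s$ gives $P^\theta K_s=K_sP^\theta$. Thus every $K_s$ preserves the unique stationary probability vector of $P^\theta$, which contradicts (17).

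If the phases are equal, put $c=\lfloor L/\theta\rfloor$. When $\theta$ divides $L$, all $P_s$ equal $\Pi^c$. Otherwise both $\Pi^c$ and $\Pi^{c+1}$ occur, and they differ because $\lambda>0$.

Finally, a product over a full cycle is primitive, so $P_s\to\mathbf 1\pi_{(s)}^T$ with $\pi_{(s)}>0$. The identity above gives $\pi_{(s-1)}^TK_s=\pi_{(s)}^T$. By (17), these vectors cannot all coincide when the phases differ. ∎

**Theorem VI.2** (Classification of Cyclic Schedules). *Let Assumption VI.1 hold and $L\ge1$.*

*(a) The filter is stable for every collectively observable plant with invertible $A$ if and only if all phases are equal and $\theta$ divides $L$. In that case, it is identical to the ordinary ICF with $L/\theta$ steps, which transmits the same number of rows.*

*(b) Let the phases be equal, let $\theta\nmid L$, and put $c=\lfloor L/\theta\rfloor$. The filter is stable on all of $\mathcal P(\kappa,q)$ if $N(\kappa+q)\lambda^{2c}\le4$. It diverges for some plant in this class if $(1-\lambda)^2(\kappa+q)\lambda^{2c}>40$.*

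*Proof.* (a) In the synchronized case with complete cycles, all $\Pi_r$ equal $P=\Pi^{L/\theta}$. The left side of (11) vanishes, so Theorem IV.3 recovers the known stability of the ICF [4]. In every other case, $\mu>1$ by Lemma VI.1. The open set in Theorem V.2 then contains observable plants with invertible $A$.

(b) Lemma III.1 gives $\mu^2-1\le N\lambda^{2c}$. Since $(\mu-1)/2\le(\mu^2-1)/4$, the first condition implies (7).

For the second condition, put $\varrho=\rho(\Pi^{c+1}-\Pi^c)$, so that $(1-\lambda)\lambda^c\le\varrho\le2$. Lemma III.1 gives $\mu^2\ge1+\varrho^2/4$. Since $\kappa_*=(\mu+1)^2/(\mu^2-1)$ decreases with $\mu$,
$$\kappa_*\le4(1+\sqrt2)^2/\varrho^2<24/\varrho^2 .$$
If $(\kappa+q)\varrho^2>40$, then $\kappa>\kappa_*$ or $q\varrho^2>16$. Theorem V.2 or Theorem V.3(a) applies. ∎

Thus, for a fixed network and gain, the number of complete cycles needed to make an unfinished cycle safe on $\mathcal P(\kappa,q)$ is
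$$\frac{\log(\kappa+q)}{2\log(1/\lambda)}+O(1).$$
In contrast, the effect of unequal phases remains in the limit of infinitely many steps.

**Theorem VI.3** (Limit of Infinitely Many Consensus Steps). *Let Assumption VI.1 hold with phases that are not all equal, and consider the filter with the limiting weights. All $G^i$ then equal one matrix $G$.*

*(a) If $\operatorname{Sym}G>0$, the filter is stable for every $A$ and every $Q>0$. Its error covariance is at most a constant times that of the CKF, and the constant is independent of $A$, $Q$ and $t$.*

*(b) If $\operatorname{Sym}G$ has a negative eigenvalue, the filter diverges for some $(A,Q)$.*

*(c) For every $q>0$, the filter is stable on all of $\mathcal P(\kappa,q)$ if $\kappa<\kappa_*$, and diverges for some plant in this class if $\kappa>\kappa_*$.*

*Proof.* All nodes share the weights $D^j$ and the same variables, and
$$\Omega_t=Y_t+G,\qquad z_t=Y_t(Ae_{t-1}-w_{t-1})+\sum_jD^j\nu_t^j .$$
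The last sum has covariance $\Sigma=N\sum_jD^jH^jD^j$.

(a) Put $G_c=N^{-1}\sum_jH^j$, and choose $\Gamma\ge1$ such that $\Sigma$ and $G_c$ are at most $\Gamma\operatorname{Sym}G$. The computation in Lemma IV.1, with a single prior term and $a_1=g$, gives
$$g^T\Omega_tg=g_1^T\Omega_{t-1}g_1+\|g-Ag_1\|_W^2+g^TGg,$$
$$\mathbb E(g^Tz_t)^2=\mathbb E(g_1^Tz_{t-1})^2+\|g-Ag_1\|_W^2+g^T\Sigma g .$$
The information matrix of the CKF satisfies $\Omega_1^c=W+G_c$ and
$$g^T\Omega_t^cg=\min_h\big(h^T\Omega_{t-1}^ch+\|g-Ah\|_W^2\big)+g^TG_cg .$$
By induction, both $\mathbb E(g^Tz_t)^2$ and $g^T\Omega_t^cg$ are at most $\Gamma g^T\Omega_tg$. In particular, $\operatorname{Sym}\Omega_t>0$. For $g=\Omega_t^{-T}f$, one has $g^T\Omega_tg=f^Tg$, and the Cauchy–Schwarz inequality gives $f^Tg\le\Gamma f^T(\Omega_t^c)^{-1}f$. Hence $\mathbb E\,e_te_t^T\le\Gamma^2(\Omega_t^c)^{-1}$.

(b) The diagonal of $G$ is nonnegative. For small $\eta>0$, the matrix $\Omega=G+\eta I$ is therefore invertible and has an indefinite symmetric part. Choose a unit vector $g$ with $g^T\Omega g=0$, and set
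$$W=\eta I,\qquad A=2\eta^{-1}gg^T\Omega .$$
Then $A\Omega^{-1}A^T=0$, so $Y_t=W$ and $\Omega_t=\Omega$ for all $t$. Consequently,
$$g^Tz_t=2g^Tz_{t-1}-\eta g^Tw_{t-1}+g^T\sum_jD^j\nu_t^j,\tag{18}$$
and the filter diverges.

(c) If $\kappa<\kappa_*$, then (8) gives $\operatorname{Sym}G>0$, and (a) applies. If $\kappa>\kappa_*$, Theorem V.2 applies. ∎

## VII. Numerical Examples

Both examples use two nodes, $n=\theta=2$ and $C^j=I$. All values are computed exactly.

### A. Nodes Out of Step

Let the phases be $0$ and $1$, let $\epsilon=1/2$, and let $L\to\infty$. Each cycle preserves $2\alpha^1+\alpha^2$ in row 1 and $\alpha^1+2\alpha^2$ in row 2. Thus $D^1=\operatorname{diag}(\frac23,\frac13)$ and $D^2=\operatorname{diag}(\frac13,\frac23)$, which gives
$$\mu=\sqrt{10}/3,\qquad\kappa_*=19+6\sqrt{10}\approx37.97 .$$
Since $\sqrt{\kappa_*}\approx6.16$, sensor error ellipses with axis ratios below $6.2$ already permit divergence.

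For an instance with integer entries, take $Q=I$ and
$$A=\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad(R^1)^{-1}=\begin{bmatrix}10&14\\14&20\end{bmatrix},\qquad(R^2)^{-1}=\begin{bmatrix}16&11\\11&8\end{bmatrix}.$$
Then $\Omega_t=\begin{bmatrix}25&26\\24&25\end{bmatrix}$ for every $t$. By (18) with $g=(1,-1)^T/\sqrt2$, the sum of the two error components has variance $\frac{50}{27}(4^t-1)$. Since $A^2=0$, ignoring all measurements gives a mean-square error of at most $6$.

### B. An Unfinished Cycle

Let the nodes be synchronized, with $\epsilon=1/4$ and $R^j=2I$. Take the plant (14) with $\gamma=\delta=1$ and $q=2048$. The transition matrix in (15) is $8(\Pi_1-\Pi_2)$. Its spectral radius is $0$ for even $L$ and $2^{2-c}$ for $L=2c+1$. The past enters (4) only through $\zeta_{t-1}$, so this matrix determines stability.

**Table II. Effect of the number of consensus steps**

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
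|---|---|---|---|---|---|---|---|
| Spectral radius | 4 | 0 | 2 | 0 | 1 | 0 | 1/2 |
| Stable | no | yes | no | yes | no | yes | yes |

Adding one consensus step to a stable filter can thus make it diverge. The failure is not visible in the information matrices, which equal those of the CKF for every $L$.

## VIII. Conclusion

The ICF with partial information exchange was analyzed without assuming synchronized and complete selection cycles. For sensors that measure the full state, stability holds for every system matrix under (7). This bound is optimal in terms of $\mu\in(1,\sqrt2)$ over the schedules of Section III. For each schedule with $\mu>1$ and positive self-weights, the critical sensor ratio tends to $(\mu+1)/(\mu-1)$ as $q\to0$. For the limit of an unsynchronized cyclic schedule, it has this value for every $q$. A sufficient condition was also obtained under collective observability. The exact stability region of an individual finite schedule at a fixed $q>0$, and the boundary case $\sigma=0$, are not determined here.
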